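# Learning Monotone Boolean Functions: A Sublinear Competitive Ratio and a Polynomial Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm that identifies a monotone Boolean function by membership queries must query every minimal true point and every maximal false point. Its competitive ratio is the worst-case number of queries spent per such point. For functions of $n$ variables, the best ratio has been known only to lie between about $\log_2 n$ (Kurz, 2014) and $n$ (Gainanov, 1984). We improve both bounds. A randomized algorithm that never errs achieves ratio $\tilde O(n^{15/16})$. Every algorithm, even one that errs with probability $1/3$, has ratio $\Omega(\sqrt n/\log^{3/4}n)$. For functions whose transition from false to true takes place in two adjacent layers of the cube, the optimal randomized ratio is $\sqrt n$ up to logarithmic factors. The exact exponent for arbitrary monotone functions remains open.

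## 1 Introduction

We consider exact learning of a monotone function $f:\{0,1\}^n\to\{0,1\}$ from membership queries. For instance, $f(x)$ may record whether the components in $x$ make a system fail, or whether the itemset $x$ is infrequent in a database. Each query then costs an experiment or a pass over the data.

The *border* of $f$ consists of its minimal true points and its maximal false points. Its size $m(f)$ is the DNF size plus the CNF size of $f$. Changing $f$ at one border point gives another monotone function, so a learner that is always correct must query the whole border. The border also determines $f$. The natural benchmark is therefore the number of queries divided by $m(f)$.

Gainanov (1984) finds each border point with about $n$ queries. Kurz (2014) posed the problem of determining the optimal ratio and proved a lower bound of $(1-o(1))\log_2 n$. This left open whether a polylogarithmic overhead suffices, and whether the linear overhead can be avoided at all. Our contributions are as follows.

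- **A sublinear competitive ratio.** There is a randomized algorithm that always identifies $f$ and makes $\tilde O(n^{15/16})\,m(f)$ queries in expectation (Theorem 1).
- **A polynomial lower bound.** Every algorithm, deterministic or randomized, needs $\Omega(\sqrt n/\log^{3/4}n)\,m(f)$ queries on some $f$ (Theorem 3). Counting functions cannot show this, because every $f$ has a description of $O(m(f)\log^2 n)$ bits (Proposition 2).
- **A sharp exponent for two layers.** The hard functions differ from a threshold function only in two adjacent layers. On all such functions, $O(\sqrt n\log n)\,m(f)$ queries suffice (Theorem 2).

For arbitrary monotone functions we do not close the gap between the exponents $1/2$ and $15/16$. Our upper bounds use randomization and concern queries, not running time.

### 1.1 Related Work

Hansel (1966) determined the worst-case number of queries over all monotone functions, and Torvik and Triantaphyllou (2002) studied the average over all of them. Neither criterion gives a guarantee for functions with a small border.

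Bounds in terms of the border appear in Gainanov (1984), Bioch and Ibaraki (1995), Bshouty et al. (1996), and the Dualize and Advance algorithm of Gunopulos et al. (2003). These methods move an unclassified point to the border by testing its coordinates, which costs order $n$ queries per point in the worst case. Kurz (2014) is the closest work. It introduces the competitive ratio for deterministic algorithms, computes it for $n\le4$, and obtains the logarithmic lower bound by counting functions with a small border.

A separate line of work studies the time needed to find an unclassified point, which is the monotone duality problem (Fredman and Khachiyan, 1996; Elbassioni et al., 2026; Kobayashi et al., 2026).

Our proofs use several known ideas.

- Proposition 2 uses the volume argument by which Fredman and Khachiyan (1996) find a short term or clause.
- Lemma 1 is a sequential form of Occam's razor (Blumer et al., 1987), and Lemma 2 uses a union bound over disjoint families as in Erdős and Tetali (1990).
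- Theorem 2 uses the replacement method of Lindeberg (1922).
- The hard functions are random monotone DNFs, as in Talagrand (1996), with different parameters.
- Ordering work so that solved regions help their neighbors is familiar from spatially coupled codes (Kudekar et al., 2011).

## 2 Preliminaries and Problem Setup

We identify points of $\{0,1\}^n$ with subsets of $\{1,\dots,n\}$. We write $x-j$ for $x\setminus\{j\}$, and $x^{\oplus j}$ for $x$ with coordinate $j$ flipped. The coordinates of $x$ below and above $j$ are $x_{<j}$ and $x_{>j}$. A *minterm* is a minimal true point. Throughout, $n$ is sufficiently large, $c$ and $C$ are positive absolute constants, and $\tilde O$ hides powers of $\log n$.

Let $Q(f)$ be the number of queries an algorithm makes on $f$. The algorithm is *$\rho$-competitive* on a class if $\mathbb E\,Q(f)\le \rho\, m(f)$ for every $f$ in the class. It is *exact* if it always outputs $f$. During a run, a point is *resolved* if it lies above a point that was answered $1$ or below a point that was answered $0$. Here "above" and "below" include equality.

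It suffices to design algorithms that know a prior on $f$ (Yao, 1977).

**Proposition 1.** *Suppose that for every distribution $\pi$ on a class of monotone functions, some exact algorithm has $\mathbb E\,Q(f)\le\rho\,\mathbb E\,m(f)$ when $f\sim\pi$. Then some exact randomized algorithm is $\rho$-competitive on the class.*

*Proof.* There are finitely many exact deterministic algorithms that repeat no query. The game between these algorithms and the class, with payoff $Q(f)-\rho\,m(f)$, has value at most $0$. Apply the minimax theorem. ∎

From now on $f\sim\pi$ and $\bar m=\mathbb E\,m(f)$. We will also need a bound on the entropy of $\pi$.

**Proposition 2.** *The number of monotone functions with $m(f)=m$ is at most $2^{Cm\log^2n}$. Consequently $H(\pi)=O(\bar m\log^2 n)$.*

After a $2/n$ fraction of the border has been written out, the rest can be listed so that each point is within distance $O(\log n)$ of a point determined by its predecessors. The proof is in Appendix A.

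## 3 The Sweep Algorithm

For $o\in\{0,1\}^n$, write $z\prec z'$ if $z_j=o_j$ at the largest coordinate $j$ where $z$ and $z'$ differ. The *$j$-block* of $z$ is the set of points that agree with $z$ on all coordinates above $j$. Every block is an interval of $\prec$. The *posterior* of a point $w$ is the conditional probability that $f(w)=1$, given the answers so far. Put
$$\kappa=n^{1/16},\qquad \delta=\kappa/n .$$

> **Algorithm 1: Sweep**
>
> **Input:** a prior $\pi$.
>
> Draw $o$ uniformly. While some point is unresolved, perform the first step that applies.
>
> 1. If a follow-up query is due, make it.
> 2. If some point has posterior in $[\delta,1-\delta]$, query it. This is a *probe*.
> 3. Let $g(w)$ be the posterior of $w$ rounded to $0$ or $1$. Let $z$ be the first unresolved point, and set $b\leftarrow g(z)$ and $x\leftarrow z$.
>    - For $j=1,\dots,n$ with $x_j=b$: if $g(x^{\oplus j})=b$, set $x\leftarrow x^{\oplus j}$. Otherwise record $w_j\leftarrow x^{\oplus j}$.
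>    - Query $x$. If $f(x)=b$, call $(z,x)$ a *lead*. For each $w_j$ recorded for this lead, one follow-up query at $x^{\oplus j}$ becomes due if $w_j$ is resolved with label $b$.

If the answers ever have probability zero under $\pi$, the algorithm queries all remaining points. It is therefore exact.

Step 3 guesses a border point $x$ that resolves $z$. The classical methods would now test the neighbors of $x$ one by one. Sweep leaves them until the order reaches them.

The saving comes from two opposing facts. If a true lead usually had only a few true lower neighbors, the earlier answers would predict them and the probes would find them. So typical leads have about $\log n$ true lower neighbors. But each such neighbor would already have resolved $z$ if the corresponding bit of $o$ had been different. So such leads are rare. The next section makes both statements precise.

## 4 Analysis

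### 4.1 Leads and Their Exits

Complementing all points, all labels and $o$ exchanges leads with $b=1$ and leads with $b=0$. We therefore treat only the former and call them simply leads. Let $X$ be their expected number. For a lead $e=(z,x)$, let $\mathbb P_e$ denote probability conditional on $o$ and on all answers up to and including $f(x)=1$. Different leads have different points $x$, and their points $z$ increase in $\prec$.

An *exit* of $x$ is a coordinate $j\in x$ with $f(x-j)=1$. If $x$ has no exit, it is a minterm. If $t\subseteq x$ is a minterm, every element of $x\setminus t$ is an exit.

For $j\in x$, the recorded point is
$$w_j=(x_{<j},0,z_{>j})\supseteq x-j .$$
It lies in the $j$-block of $z$. Once it is resolved and any follow-up has been made, the algorithm knows whether $j$ is an exit. Its posterior was below $\delta$ just before an answer of probability at least $1/2$. Hence, by Markov's inequality,
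$$\mathbb P_e(j\text{ is an exit})\le\mathbb P_e(f(w_j)=1)\le2\delta,\qquad \mathbb P_e(x\text{ has more than }u\text{ exits})\le \frac{2\kappa}{u}. \tag{1}$$
Since $z$ was the first unresolved point,
$$i\in z\ \text{ and }\ f(z-i)=1\quad\Longrightarrow\quad o_i=1. \tag{2}$$
Otherwise $z-i$ would precede $z$, and resolving it would have resolved $z$.

We fix the parameters
$$\varepsilon=1/\ln n,\qquad R=n^{3/8},\qquad L=\lfloor\ln R\rfloor-4,\qquad k=\lceil4\kappa/\varepsilon^2\rceil .$$

**Definition 1.** A lead $(z,x)$ is *rich* if there is a minterm $t\subsetneq x$ with $|x\setminus t|\le k$ such that $x$ has at least $L$ exits smaller than $\min(x\setminus t)$. Let $X_{\rm rich}$ be the expected number of rich leads.

### 4.2 The Competitive Ratio of Sweep

**Theorem 1.** *For every prior, Sweep makes $\tilde O(n^{15/16})\,\bar m$ queries in expectation. Hence there is an exact randomized algorithm that is $\tilde O(n^{15/16})$-competitive on all monotone functions of $n$ variables.*

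Two remarks precede the proof.

**1.** The algorithm supplied by Proposition 1 depends only on $n$. It needs neither a prior nor a bound on $m(f)$.

**2.** No assumption is made on the sizes of the minterms, and $m(f)$ may be exponential in $n$.

*Proof of Theorem 1.* The two facts described in Section 3 take the following form.

**Lemma 1.** $X\le4\varepsilon^{-2}X_{\rm rich}+\tilde O(n^{7/8})\,\bar m$.

**Lemma 2.** $X_{\rm rich}\le\tilde O(n^{7/8})\,\bar m+2X/n$.

Together they give $X=\tilde O(n^{7/8})\bar m$, and the same bound holds for leads with $b=0$. Each execution of Step 3 produces a lead with probability at least $1/2$. By (1), each lead causes at most $2\kappa$ follow-ups in expectation. So Steps 1 and 3 cost $\tilde O(\kappa n^{7/8})\bar m=\tilde O(n^{15/16})\bar m$.

The answer to a probe has conditional entropy at least $\delta$ bits. By the chain rule and Proposition 2, the expected number of probes is at most $H(\pi)/\delta=\tilde O(n^{15/16})\bar m$. ∎

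### 4.3 Proof of Lemma 1

Choose $0=b_0<b_1<\dots<b_S=n$ with gaps at most $\varepsilon^2/(8\delta)$ and $S=O(\kappa/\varepsilon^2)$. Put $k'=\lceil8\kappa R/\varepsilon^2\rceil$. For a lead $e=(z,x)$ and indices $s<s'$, define two events.

- $Y_s$: the point $x$ has no exit in $\{1,\dots,b_s\}$. Write $q_s=\mathbb P_e(Y_s)$.
- $C_{s,s'}$: some minterm $t\subsetneq x$ has $|x\setminus t|\le k'$ and $\min(x\setminus t)\in(b_s,b_{s'}]$.

Suppose that $x$ has at most $k'$ exits and that its smallest exit $j$ lies in $(b_s,b_{s'}]$. Then any minterm below $x-j$ witnesses $C_{s,s'}$. By (1),
$$\mathbb P_e(C_{s,s'}\cap Y_s)\ge q_s-q_{s'}-\frac{\varepsilon^2}{4R}. \tag{3}$$
Call $e$ *regular* if, whenever $s<s'$ and $q_s\ge1/R$,
$$q_s-q_{s'}\le q_s\Big((1+\varepsilon)\,\mathbb P_e(C_{s,s'})+\frac{\varepsilon^2}{2}\Big). \tag{4}$$

**Few leads are irregular.** Fix $s$. For each lead that violates the condition at this $s$, choose the least violating $s'$ and put $C_e=C_{s,s'}$. For other leads let $C_e$ be empty. We claim that
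$$\mathbb E\sum_e \mathbf 1_{C_e}\big(\mathbf 1_{Y_s}-(1+\varepsilon)q_s\big)\le\frac1\varepsilon\Big((k'+2)\ln(n+1)\,\bar m+\frac{2X}{n^2}\Big). \tag{5}$$

Group the leads by the prefix $\alpha=(x_1,\dots,x_{b_s})$. If $(z',x')$ follows $(z,x)$ in a group, then $z'$ lies outside the $b_s$-block of $z$, since otherwise $z'\supseteq x$ would be resolved. Thus the outcome of $Y_s$ for a lead is known before the next lead in its group.

Give each group a gambler with private randomness, initial wealth $1$, and an initially empty list of points. At each lead of the group, the gambler acts as follows.

- With probability $n^{-2}$, it adds to its list a uniformly random $t\subseteq x$ with $|x\setminus t|\le k'$.
- It then bets if some listed point would witness $C_e$ were that point a minterm. A bet multiplies its wealth by $\exp\big(\varepsilon(\mathbf 1_{Y_s}-(1+\varepsilon)q_s)\big)$.

Since $e^\varepsilon-1\le\varepsilon(1+\varepsilon)$, this factor has conditional mean at most $1$. Each bet is settled before the next, so the expected final wealth is at most $1$.

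Now condition on $f$ and $o$. Let $m_\alpha$ be the number of minterms with prefix $\alpha$, and let $N_\alpha$ be the size of the group. Consider the plan that adds a witnessing minterm exactly when $C_e$ holds and the list has no witness yet. It adds at most $m_\alpha$ points, and it bets exactly when $C_e$ holds. The gambler follows this plan with probability at least
$$(n+1)^{-(k'+2)m_\alpha}\,e^{-2N_\alpha/n^2}.$$
Therefore
$$\mathbb E\exp\Big(\varepsilon\sum_{e\text{ in the group}}\mathbf 1_{C_e}\big(\mathbf 1_{Y_s}-(1+\varepsilon)q_s\big)-(k'+2)m_\alpha\ln(n+1)-\frac{2N_\alpha}{n^2}\Big)\le1 .$$
Apply Jensen's inequality and sum over $\alpha$ to obtain (5).

By (3), a lead that violates the condition at $s$ contributes at least $\varepsilon^2/(4R)$ to the left side of (5) in conditional expectation. Summing over $s$, the expected number of irregular leads is at most
$$\frac{4RS}{\varepsilon^3}\Big((k'+2)\ln(n+1)\,\bar m+\frac{2X}{n^2}\Big)\le\tilde O(\kappa^2R^2)\,\bar m+\frac X2 .$$
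Note that $\kappa^2R^2=n^{7/8}$.

**Regular leads are often rich.** The number $q_S$ is the conditional probability that $x$ is a minterm. So the expected number of leads with $q_S\ge1/R$ is at most $R\bar m$.

Consider a regular lead with $q_S<1/R$. By (1), $\mathbb P_e(C_{s,s+1})\le\varepsilon^2/4$. Hence (4) gives $q_{s+1}\ge(1-\varepsilon^2)q_s$ whenever $q_s\ge1/R$.

Put $\eta=\varepsilon+2\varepsilon^2$ and $M=\lfloor(\ln R)/\eta\rfloor\le\varepsilon^{-2}$. Let $s_0=0$, and let $s_{i+1}$ be the first index with $q_{s_{i+1}}\le(1-\varepsilon)q_{s_i}$. We check by induction that $s_0,\dots,s_M$ exist and that $q_{s_i}\ge e^{-i\eta}$. For $i<M$ we have
$$(1-\varepsilon)q_{s_i}\ge e^{-(i+1)\eta}\ge 1/R>q_S,$$
so $s_{i+1}$ exists. The one-step bound then gives $q_{s_{i+1}}\ge(1-\varepsilon^2)(1-\varepsilon)q_{s_i}\ge e^{-\eta}q_{s_i}$.

By (4), each of the $M$ events $C_{s_i,s_{i+1}}$ has probability at least $\varepsilon-2\varepsilon^2$. The number $N$ of these events that occur has conditional mean at least
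$$M(\varepsilon-2\varepsilon^2)\ge(1-4\varepsilon)\ln R-\varepsilon\ge\ln R-2 .$$
Since $N\le M$, it follows that $\mathbb P_e(N>\ln R-3)\ge\varepsilon^2$. By (1), $x$ has more than $k$ exits with probability at most $\varepsilon^2/2$.

If $N>\ln R-3$ and $x$ has at most $k$ exits, the lead is rich. Indeed, the last event that occurs supplies $t$, and the other $N-1\ge L$ supply distinct smaller exits. Thus
$$X\le \frac X2+\tilde O(n^{7/8})\,\bar m+R\bar m+2\varepsilon^{-2}X_{\rm rich}. \qquad∎$$

### 4.4 Proof of Lemma 2

The leads themselves depend on $o$, so (2) does not directly make a rich lead unlikely. We get around this by following every point $t$ that might be a minterm, including those that turn out to be false.

A lead $(z,x)$ *visits* a point $t$ if $t\subsetneq x$, $|x\setminus t|\le k$, and $t$ has not been resolved with label $0$. The *level* of the visit is $j=\min(x\setminus t)$. Its *witness* is
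$$w=w_j=(t_{<j},0,z_{>j})\supseteq t .$$
A lead visits at most $(n+1)^k$ points. A rich lead visits a minterm and has at least $L$ exits below the level of that visit.

**Claim 1.** *Suppose that $(z,x)$ visits $t$ at level $j$ with witness $w$, and that $(z',x')$ later visits $t$ at level $j'$. At the time of the later visit:*

*(a) all exits of $x$ below $j$ are known;*

*(b) either $z'_{>j}=z_{>j}$ and $j'<j$, or $w$ is known to be true.*

*Proof.* The point $z'$ contains $t$ but not $x$, so it lies outside the $(j-1)$-block of $z$. That block is therefore resolved, which gives (a).

If $z'_{>j}\ne z_{>j}$, then the $j$-block of $z$, which contains $w$, is resolved. The label of $w$ is $1$, because $t$ has not been resolved with label $0$. If $z'_{>j}=z_{>j}$, then $z'_j=0$, so $j'\ne j$. In this case $j'>j$ implies $x'\subseteq w$, and $x'$ has just been answered $1$. ∎

Divide the visits to $t$ into *rounds*. Two consecutive visits belong to the same round if the first alternative in (b) holds. Within a round, maintain a set $Z$ of coordinates, initially empty, and put $r=\lceil n^{3/4}\rceil$.

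- A visit *collides* if it has an exit in $Z$ below its level.
- A visit is *fresh* if it does not collide and has at least $L$ exits below its level. The $L$ smallest are then added to $Z$.
- The point $t$ *overflows* at a visit if $r$ earlier visits in the same round were fresh.

By Claim 1(a), the set $Z$ and the occurrence of an overflow are known at each visit. Before the first overflow, $|Z|\le rL$. Put $K=2k$.

**Few visits.** By Claim 1(b) and (1), a visit is followed by another at the same level with conditional probability at most $2\delta$. Summed over all points and levels, the expected number of visits after the $K$-th at their level is at most
$$X(n+1)^k\cdot2(2\delta)^K\le X/n .$$
So at a cost of $X/n$ we may consider only the first $nK$ visits to each point.

**Few rounds and collisions.** A visit is followed by a new round with conditional probability at most $2\delta$. Before the first overflow, it collides with conditional probability at most $2\delta rL$. Both outcomes are known by the next visit.

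A sum of adapted indicators whose conditional means total at most $\mu$ exceeds $4\mu$ with probability at most $e^{-2\mu}$. Condition on the first visit to $t$. Except with probability $2e^{-4\kappa K}$, the first $nK$ visits then contain at most $8\kappa K+1$ rounds, and at most $8\kappa KrL$ collisions before any overflow. The exceptional points account in expectation for at most
$$nK\cdot X(n+1)^k\cdot2e^{-4\kappa K}\le X/n$$
visits.

**Few overflows.** Fix a function $f$ and a point $t$ with $f(t)=0$. Let $y$ be the $\prec$-first false point above $t$. For $j\notin t$ put
$$u_j=(t_{<j},1,y_{>j}),\qquad E_j=\{i\in t: f(u_j-i)=1\}.$$
Call $o$ *unlucky* for $(f,t)$ if some $r$ of the sets $E_j$ have a union of size at least $rL$ on which $o$ equals $1$.

The order of the points above $t$ depends only on the bits of $o$ outside $t$. So these bits determine $y$ and all the sets $E_j$, while the sets themselves lie inside $t$. Hence
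$$\mathbb P(o\text{ is unlucky for }(f,t))\le\binom nr2^{-rL}\le\Big(\frac{en2^{-L}}r\Big)^r\le e^{-r}. \tag{6}$$
The last step uses $\tfrac38\ln2>\tfrac14$.

Return to the run of the algorithm. Suppose that a point $t$ first overflows at a visit $(z^*,x^*)$, with level $j^*$ and witness $w^*$. By (1), with conditional probability at least $1/2$, the point $w^*$ is false and $x^*$ has at most $k$ exits. In that case $t$ is false and lies within Hamming distance $2k$ of a minterm. We show that $o$ is then unlucky for $(f,t)$.

All points above $t$ up to and including $z^*$ in the order are resolved, and none has label $0$. Hence $z^*\prec y\preceq w^*$, so $y$ lies in the $j^*$-block of $z^*$. Every earlier visit $(z,x)$ in the round has a level $j>j^*$ and satisfies $z_{>j}=z^*_{>j}=y_{>j}$. Thus
$$x\subseteq u_j\subseteq z .$$
The first inclusion shows that $E_j$ contains all exits of $x$ below $j$. The second, with (2), shows that $o$ equals $1$ on $E_j$. The $r$ fresh visits have distinct levels and supply disjoint sets of $L$ exits. So $o$ is unlucky.

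Since $f$ and $o$ are independent, (6) bounds the expected number of points that overflow by $2\bar m(n+1)^{2k}e^{-r}$. Their first $nK$ visits number at most $\bar m$ in expectation, because $k=\tilde O(n^{1/16})$ and $r\ge n^{3/4}$.

**Conclusion.** Each remaining rich lead is a fresh or colliding visit to a minterm that is not exceptional and does not overflow. Such a minterm receives at most
$$r(8\kappa K+1)+8\kappa KrL=\tilde O(n^{7/8})$$
of these visits. Summing over the minterms proves the lemma. ∎

## 5 Functions on Two Layers

Let $\mathcal F_{n,d}$ be the class of monotone functions that are $0$ on all points of weight less than $d-1$ and $1$ on all points of weight greater than $d$. Here a simpler form of Sweep applies.

**Theorem 2.** *For every $1\le d\le n$, some exact randomized algorithm is $O(\sqrt n\log n)$-competitive on $\mathcal F_{n,d}$.*

The proof compares the number of exits of a swept point with a sum of independent Bernoulli variables. If their mean is below about $\frac12\ln n$, the point is on the border with probability at least about $n^{-1/2}$. If their mean is larger, the random order makes such points rare. Appendix B gives the details.

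### Near Optimality

**Theorem 3.** *Let $\ln^3n\le d\le(n+1)/2$, and put $u=\ln d$ and $v=\ln\big((n-d+1)/u\big)$. Suppose that an algorithm identifies each $f\in\mathcal F_{n,d}$ with probability at least $2/3$. Then some $f\in\mathcal F_{n,d}$ satisfies*
$$\mathbb E\,Q(f)\ge c\,(d/v)^{v/(u+v)}\,m(f).$$
*For $d=\lceil n/2\rceil$, the ratio is $\Omega(\sqrt n/\log^{3/4}n)$.*

The proof, in Appendix C, takes a random DNF whose border is an $O((\log n)/d)$ fraction of a layer. Few answers can differ from those of the threshold function. To carry enough information, these answers must be spread among many queries.

**1.** Theorems 2 and 3 determine the optimal randomized ratio on $\mathcal F_{n,\lceil n/2\rceil}$ within a factor $O(\log^{7/4}n)$. The lower bound applies in particular to the deterministic ratio of Kurz (2014).

**2.** The minterms of functions in $\mathcal F_{n,d}$ have size at most $d+1$. The classical method, with binary search to find each minterm, therefore has ratio $O(d\log n)$ on this class. Since $u+v\ge\ln n$ and $v\le\ln n$, Theorem 3 gives the lower bound $c\,d^{\,1-\ln d/\ln n}/\ln n$. For $\ln^3n\le d\le e^{\sqrt{\ln n}}$, the classical ratio is thus optimal within $O(\log^2n)$.

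## References

D. Angluin's query model is used throughout: Queries and concept learning. *Machine Learning* 2, 1988.

J. C. Bioch and T. Ibaraki. Complexity of identification and dualization of positive Boolean functions. *Information and Computation* 123, 1995.

A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Occam's razor. *Information Processing Letters* 24, 1987.

N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan and C. Tamon. Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences* 52, 1996.

K. Elbassioni, R. Gajjala and S. Ray. Monotone Boolean duality testing in $N^{O(\sqrt{\log N/\log\log N})}$ time. arXiv:2612.11633, 2026.

P. Erdős and P. Tetali. Representations of integers as the sum of $k$ terms. *Random Structures and Algorithms* 1, 1990.

M. Fredman and L. Khachiyan. On the complexity of dualization of monotone disjunctive normal forms. *Journal of Algorithms* 21, 1996.

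D. N. Gainanov. On one criterion of the optimality of an algorithm for evaluating monotonic Boolean functions. *USSR Computational Mathematics and Mathematical Physics* 24, 1984.

D. Gunopulos, R. Khardon, H. Mannila, S. Saluja, H. Toivonen and R. S. Sharma. Discovering all most specific sentences. *ACM Transactions on Database Systems* 28, 2003.

G. Hansel. Sur le nombre des fonctions booléennes monotones de $n$ variables. *C. R. Acad. Sci. Paris* 262, 1966.

Y. Kobayashi, K. Kurita and K. Wasa. An ETH-based quasipolynomial lower bound for Dualization. arXiv:2610.11473, 2026.

S. Kudekar, T. Richardson and R. Urbanke. Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. *IEEE Transactions on Information Theory* 57, 2011.

S. Kurz. Competitive learning of monotone Boolean functions. arXiv:1401.8135, 2014.

J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift* 15, 1922.

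M. Talagrand. How much are increasing sets positively correlated? *Combinatorica* 16, 1996.

V. I. Torvik and E. Triantaphyllou. Minimizing the average query complexity of learning monotone Boolean functions. *INFORMS Journal on Computing* 14, 2002.

A. C. Yao. Probabilistic computations: toward a unified measure of complexity. *FOCS*, 1977.

## Appendix A. Proof of Proposition 2

For points $a$ and $b$, let $T(b)$ be the set of minterms below $b$, and let $F(a)$ be the set of maximal false points above $a$. There are at most $2^{n+1}$ such sets.

We first list border points that meet every such set of size at least $n^2$. If $m<n^2$, none are needed. Otherwise some border point always meets an $n^2/m$ fraction of the large sets not yet met. So a greedy choice needs at most
$$(m/n^2)(n+1)\ln2+1\le2m/n$$
points. Writing their number, coordinates and labels takes $O(m)$ bits.

We list the other border points one at a time. Let $U$ be the set of points not resolved by the current list. It contains every unlisted border point. Choose $a\subseteq b$ in $U$ with $|b\setminus a|$ as large as possible, breaking ties by a fixed rule.

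No member of $T(b)$ or $F(a)$ is listed, so both sets have fewer than $n^2$ members. Every point of the subcube $[a,b]$ lies above a member of $T(b)$ or below a member of $F(a)$. One member therefore covers at least a $1/(2n^2)$ fraction of the subcube.

By symmetry, suppose it is a minterm $t$. Then $|t\setminus a|\le\log_2(2n^2)$. Since $t\in U$ and $t\subseteq b$, the choice of $(a,b)$ gives $|t|\ge|a|$. Hence $|a\setminus t|\le|t\setminus a|$. So $t$ differs from $a$ in $O(\log n)$ coordinates, and it can be listed with $O(\log^2n)$ bits.

This proves the counting bound. Writing $m$ in unary before the description gives a prefix code, and hence the entropy bound. ∎

## Appendix B. Proof of Theorem 2

Let $V$ be the set of points of weight $d-1$ or $d$. Let $I\subseteq V$ consist of the true points of weight $d-1$ and the false points of weight $d$. By monotonicity, no two points of $I$ are adjacent. For $x\in V$ put
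$$\xi_j(x)=\mathbf 1\{x^{\oplus j}\in I\},\qquad J_j(x)=\sum_{i\le j}\xi_i(x),\qquad J(x)=J_n(x).$$
Every $x\in V$ with $J(x)=0$ is a border point. In particular $|I|\le m(f)$ and $|V|\le(n+1)m(f)$ for every $f$ in the class.

**The algorithm.** Fix a prior, draw $o$ uniformly, and in this appendix let $\delta=n^{-1/2}$. If an unqueried point belongs to $I$ with conditional probability at least $\delta$, probe it. Otherwise query the first unresolved point of $V$, and call it *swept*. Stop when $V$ is resolved. The expected number of probes is at most $\mathbb E|I|/\delta\le\sqrt n\,\bar m$.

For $x\in V$, let $\mathcal G_x$ be the information, including $o$, at the first time when all points of $V$ before $x$ are resolved and no probe is available. These $\sigma$-fields increase along $\prec$, and $\mathcal G_x$ determines whether $x$ is swept.

A point of $I$ is resolved only by being queried. So a swept point has no earlier neighbor in $I$ and no queried neighbor in $I$. Consequently
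$$p_j(x):=\mathbb E[\xi_j(x)\mid\mathcal G_x]<\delta\quad\text{for swept }x,\qquad \mathbb P(x\text{ is swept}\mid f)\le2^{-J(x)}. \tag{7}$$
As before, $\varepsilon=1/\ln n$. Put $\Delta=2\bar m\ln^2n$.

**Lemma 3.** *Let $Y_{x,j}\in[0,1]$ be determined by $\mathcal G_x$ and $J_{j-1}(x)$, and let it vanish unless $x$ is swept. Put*
$$T=\mathbb E\sum_{x,j}\xi_j(x)Y_{x,j},\qquad \bar T=\mathbb E\sum_{x,j}p_j(x)Y_{x,j}.$$
*Then $(1-\varepsilon)\bar T-\Delta\le T\le(1+\varepsilon)\bar T+\Delta$.*

*Proof.* Let $\bar Y_{x,j}=\mathbb E[Y_{x,j}\mid\mathcal G_x]$. For $a\in V$ and $\lambda\in\mathbb R$, define
$$W_a=\sum_{j:\ x=a^{\oplus j}\in V,\ x\prec a}\big(\lambda Y_{x,j}-(e^\lambda-1)\bar Y_{x,j}\big).$$
Condition on $o$. If $j>j'$ both occur in this sum, the whole $(j-1)$-block of $a^{\oplus j}$ precedes $a^{\oplus j'}$. So, in decreasing order of $j$, each term is measurable with respect to the $\sigma$-field of the next. Since $e^{\lambda y}\le1+(e^\lambda-1)y$ on $[0,1]$, we get $\mathbb E\,e^{W_a}\le1$.

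A swept point precedes all its neighbors in $I$. Also, $\mathbb E[\xi_j(x)\bar Y_{x,j}]=\mathbb E[p_j(x)Y_{x,j}]$. Using $w\le\ln n+e^w/n$, we obtain
$$\lambda T-(e^\lambda-1)\bar T=\mathbb E\sum_{a\in I}W_a\le\bar m\ln n+\frac{|V|}n\le2\bar m\ln n .$$
Take $\lambda=\pm\varepsilon$. ∎

**Comparison with independent variables.** Let $\phi$ be a monotone function from the nonnegative integers to $[0,1]$. Put $p'_j=(1-\varepsilon)p_j(x)$ if $\phi$ is nondecreasing, and $p'_j=(1+\varepsilon)p_j(x)$ otherwise. Let $Z_1,\dots,Z_n$ be independent Bernoulli variables with means $p'_j$, and set
$$h_{x,j}(i)=\mathbb E_Z\,\phi(i+Z_{j+1}+\dots+Z_n).$$
Telescoping gives
$$\phi(J(x))-h_{x,0}(0)=\sum_j\big(\xi_j(x)-p'_j\big)\Big(h_{x,j}(J_{j-1}(x)+1)-h_{x,j}(J_{j-1}(x))\Big).$$
Let $\mathcal S$ be any set of swept points such that $\mathcal G_x$ determines whether $x\in\mathcal S$. Apply Lemma 3 with $Y_{x,j}$ equal to the absolute value of the last factor for $x\in\mathcal S$, and zero otherwise. In both cases,
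$$\mathbb E\sum_{x\in\mathcal S}h_{x,0}(0)\le\mathbb E\sum_{x\in\mathcal S}\phi(J(x))+\Delta. \tag{8}$$

Let $B=n/\ln^2n$ and $\Lambda=\frac12\ln B$. A swept point is *light* if $\sum_jp_j(x)\le\Lambda$, and *heavy* otherwise.

**Light points.** Take $\phi(i)=\mathbf 1\{i=0\}$. Then
$$h_{x,0}(0)=\prod_j(1-p'_j)\ge\exp\Big(-\frac{(1+\varepsilon)\Lambda}{1-2\delta}\Big)\ge \frac c{\sqrt B}.$$
The right side of (8) is at most $\bar m+\Delta$. So the expected number of light points is $O(\sqrt B\ln^2n)\bar m=O(\sqrt n\ln n)\bar m$.

**Heavy points.** Take $\phi(i)=\min(2^i,B)/B$. By (7), the right side of (8) is at most $|V|/B+\Delta\le2\Delta$.

To bound $h_{x,0}(0)$ from below, decrease the means $p'_j$ until they sum to $(1-\varepsilon)\Lambda$, and let $Z=\sum_jZ_j$. Then
$$\mathbb E\,2^Z=\prod_j(1+p'_j)\ge e^{(1-\delta)(1-\varepsilon)\Lambda}\ge c\sqrt B .$$
Under the law tilted by $2^Z$, the mean of $Z$ is at most $2\Lambda=\ln B$. By Markov's inequality, the event $Z\le\log_2B$ has tilted probability at least $1-\ln2$. Hence
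$$h_{x,0}(0)\ge(1-\ln2)\,\frac{\mathbb E\,2^Z}{B}\ge \frac c{\sqrt B}.$$
So the expected number of heavy points is also $O(\sqrt n\ln n)\bar m$. Proposition 1 completes the proof. ∎

## Appendix C. Proof of Theorem 3

Put
$$D=n-d+1,\qquad N=\binom n{d-1},\qquad p=\frac vd,\qquad \mu=\frac{(u+v)N}{d}.$$
Then $e^{-v}=u/D$. Also $\mu\ge N/d\ge2^{d-1}/d$ grows faster than any power of $n$.

Let $A$ contain each point of weight $d-1$ independently with probability $p$. Define $f_A(x)=1$ if $|x|>d$ or if $x$ lies above a member of $A$. Then $f_A\in\mathcal F_{n,d}$. Let $B$ be the set of false points of weight $d$.

**The border is small.** There are five kinds of border points.

1. The members of $A$. Their expected number is $pN$.
2. The members of $B$. Their expected number is $(ND/d)(1-p)^d\le uN/d$.
3. False points of weight $d-1$ whose $D$ upper neighbors are all true. Given that such a point is false, its upper neighbors are false independently, each with probability $(1-p)^{d-1}\ge e^{-v}(1-v^2/d)$. Since $uv^2\le d$, the expected number is at most $Ne^{-u(1-v^2/d)}\le eN/d\le uN/d$.
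4. Points of weight $d+1$ above no member of $A$. Since $\binom{d+1}2\ge2d$, their expected number is at most $N(D/d)^2e^{-2v}\le uN/d$.
5. Points of weight $d-2$ whose upper neighbors all lie in $A$. Their expected number is at most $pN$.

Thus $\mathbb E\,m(f_A)\le3\mu$, and
$$m(f_A)\le30\mu\quad\text{with probability at least }9/10. \tag{9}$$

**Many queries are needed.** Put $\theta=e\,p^{v/(u+v)}$. Since $p\le\ln^{-2}n$ and $v/(u+v)\ge1/3$, we have $\theta\le1/2$. Define
$$W=|A|\ln\frac1p-(|A|+|B|)\ln\frac1\theta .$$
Then $\mathbb E\,W\ge pN\ln(1/p)-\mu\ln(1/\theta)=\mu$.

Each point of weight $d$ shares a lower neighbor with fewer than $n^2$ others. So $\operatorname{Var}|B|\le n^2\mu$, and $\operatorname{Var}W=O(n^2\mu\ln^2n)$. By Chebyshev's inequality,
$$W\ge\mu/2\quad\text{with probability at least }9/10. \tag{10}$$

We may assume that the algorithm repeats no query. Fix its random seed, so that it is a decision tree. Call an answer at $x$ *unusual* if it differs from $\mathbf 1\{|x|\ge d\}$. Give unusual answers weight $\theta$ and other answers weight $1-\theta$. Give each leaf the product of the weights on its path. The leaf weights sum to $1$.

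Let $\nu(A)$ be the weight of the leaf reached by $f_A$. Unusual answers occur only on $A\cup B$, so
$$\nu(A)\ge\theta^{|A|+|B|}e^{-2\theta Q(f_A)}.$$
Different sets $A$ on which the algorithm is correct reach different leaves. Hence the correct sets with $\mathbb P(A)<\nu(A)/10$ have total probability at most $1/10$. Every other correct set has $\nu(A)\le10\,\mathbb P(A)\le10p^{|A|}$, and therefore
$$2\theta\,Q(f_A)\ge W-\ln10. \tag{11}$$

Over $A$ and the seed, (9), (10) and (11) hold together with probability at least $2/3-3/10>1/3$. They imply $Q(f_A)/m(f_A)\ge1/(240\theta)$. So some $A$ satisfies
$$\mathbb E\,Q(f_A)\ge\frac{m(f_A)}{720\,\theta},$$
which is the first assertion.

For $d=\lceil n/2\rceil$ we have $u-\ln u\le v\le u$. Hence
$$\frac v{u+v}\ln\frac dv\ \ge\ \frac{(u-\ln u)^2}{2u-\ln u}\ \ge\ \frac u2-\frac34\ln u ,$$
which gives the ratio $\Omega(\sqrt n/\log^{3/4}n)$. ∎
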